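# Proper Losses for Adversarial Evaluation of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box proper loss scores a generative model from $n$ model samples and $m$ observations of the target, and the correct model minimizes its expectation. Target observations are usually the scarce resource. We ask how large $m$ must be for a bounded loss to penalize every model that some discriminator in a class $\mathcal F$ can tell from the target, by a margin independent of the domain size. For classes of VC dimension $d\ge2$, the worst-case answer is exactly $d$, at every accuracy. This is fewer observations than are needed to test whether a model is correct. The proof uses the hypergraph removal lemma. With $d+2$ observations, we give an explicit loss whose number of model samples is also independent of the domain. For every class and every $m$, we characterize the best margin through trees of nearly $m$-wise independent mixtures. Finally, two observations suffice for discriminators computed by a neural network of any fixed size.

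## 1 Introduction

Generative models are often evaluated on many contexts, with few real observations for each. A language benchmark has a handful of reference answers per prompt, and a weather record has one outcome per day. The model, in contrast, can be sampled as often as we can afford.

Frongillo, Kimpara and Waggoner [12] introduced *black-box proper losses* for such settings. These see only samples from the model $p$ and the target $q$, and $p=q$ minimizes their expectation. They showed that the expected loss must be a polynomial, whose degrees determine how many samples are needed from each side. In particular, the Brier score needs two model samples and one target observation on any finite domain $\mathcal X$.

Properness does not say how much a wrong model loses. If $p$ and $q$ are uniform on complementary halves of $\mathcal X$, the Brier score penalizes $p$ by $4/|\mathcal X|$, even when a simple classifier separates the halves perfectly. Adversarial evaluation addresses this by fixing a class $\mathcal F$ of discriminators and measuring
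$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|p(f)-q(f)|.$$
This distance is generally not a polynomial, so no black-box loss has it as its expectation.

We therefore ask for a proper loss, with values in $[0,1]$, that penalizes every model with $d_{\mathcal F}(p,q)\ge\varepsilon$ by at least some margin $\gamma>0$. Averaged over contexts, such a loss penalizes a model by at least $\gamma$ times the fraction of contexts on which it is $\varepsilon$-far from the truth. If $\gamma$ does not depend on the domain, then neither does the number of contexts needed to see this penalty. Our question is how many target observations *per context* such a guarantee requires.

**Our results.** Let $d$ be the VC dimension of $\mathcal F$. We first give an explicit loss that uses $d+2$ target observations (Theorem 1). For fixed $d$, its inverse margin and its number of model samples are polynomial in $1/\varepsilon$, and neither depends on the domain.

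Our main result is the exact threshold when model samples are unrestricted: $\max\{d,2\}$ observations always suffice, and for some classes no smaller number does (Theorem 2). The lower bound holds even if the model is given in closed form. The upper bound cannot come from a goodness-of-fit test, because $d$ observations may reveal almost nothing about whether the model is right (Claim 2).

We also treat individual classes. The best margin from $m$ observations is determined, up to constant factors in the margin and the scale, by how often a distribution can be split into far-away distributions without $m$ observations noticing (Theorem 3). Every positive integer is the threshold of some class.

Finally, large thresholds do not arise from neural networks. For any fixed architecture with standard activations, a single loss with two target observations controls $d_{\mathcal F}$ for all distributions on $\mathbb R^D$ (Theorem 4).

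### 1.1 Related Work

We use the framework of [12], which builds on proper scoring rules [13] and multi-observation elicitation [7]. The case $m=1$ corresponds to the fair scores of ensemble forecasting [11]. Haghtalab, Musco and Waggoner [16] study quantitative properness for one observation and a model in closed form, with guarantees that depend polylogarithmically on the domain size.

The closest work on discriminator distances [3] is by Aiyer, Mansour, Moran and Shao [2]. They show that models can be compared in $d_{\mathcal F}$ to arbitrary accuracy exactly when the VC dimension is finite, using $\tilde O(d/\varepsilon^2)$ observations of one target. We ask only for a margin in expectation, to be accumulated over contexts. In return we obtain exact properness and a number of observations that does not grow as $\varepsilon\to0$. For thresholds on the line, Lehmann's two-sample statistic [19] is a classical instance with two observations.

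Several ingredients have earlier sources.

- For $m=1$, Theorem 3 is a version of the classical link between uniformly convex functions and trees or martingales [15, 23], which also underlies online learning [27].
- The first step of Lemma 1 is a smoothed form of properization by Bayes acts [6].
- We use the hybrid argument [30], limited independence from polynomials [18], and disagreement regions from active learning [9].
- Section 5 combines a theorem of Chernikov and Simon [8] with the sample compression bound [20]. Similar outer approximations for halfspaces appear in [5].

## 2 Background

The domain $\mathcal X$ is finite unless stated otherwise, and $\Delta_{\mathcal X}$ is the set of distributions on it. We identify sets with their indicator functions. We write $f\triangle g$ for symmetric difference, $p^m$ for the law of $m$ independent draws from $p$, and $\mathrm{TV}$ for total variation distance.

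### 2.1 Black-box proper losses

**Definition 2.1** ([12]). A *black-box (BB) loss* is a function $L:\mathcal X^n\times\mathcal X^m\to\mathbb R$. Write $\bar L(p,q)=\mathbb E_{x\sim p^n,\,y\sim q^m}L(x,y)$, and call $\bar L(p,q)-\bar L(q,q)$ the *regret*. The loss is *BB proper* if its regret is always nonnegative, and *strictly* so if the regret is positive whenever $p\ne q$.

Averaging over orderings turns such a loss into a function of histograms, as in [12]. Any internal randomness can be averaged out in the same way.

For a set $S$ and independent draws $x,x'\sim p$ and $y,y'\sim q$,
$$\mathbb E\,\big(S(x)-S(y)\big)\big(S(x')-S(y')\big)=\big(p(S)-q(S)\big)^2. \tag{1}$$
The product on the left lies in $[-1,1]$.

### 2.2 Classes of discriminators

A *class* $\mathcal F$ is a nonempty family of subsets of $\mathcal X$. It *shatters* $S$ if every subset of $S$ has the form $f\cap S$ with $f\in\mathcal F$. Its *VC dimension* is the largest size of a shattered set. We call $p$ and $q$ *$\varepsilon$-far* if $d_{\mathcal F}(p,q)\ge\varepsilon$.

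**Fact 1** ([4, 25]). Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$.

1. On any $N$ points, $\mathcal F$ induces at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ labelings.
2. For $0<\delta\le\frac12$ there is $n_1=O(\frac d\delta\log\frac1\delta)$ with the following property. For all $p$ and $f\in\mathcal F$, with probability at least $\frac12$ over $u\sim p^{n_1}$, every $g\in\mathcal F$ that agrees with $f$ on $u$ has $p(f\triangle g)\le\delta$.

## 3 Proper Losses with a Margin

### 3.1 Basic definitions

It will be useful to consider also evaluation rules that read the model in closed form and need not be proper.

**Definition 3.1.** An *$m$-observation score* is a function $r:\Delta_{\mathcal X}\times\mathcal X^m\to[0,1]$. Write $\bar r(p,q)=\mathbb E_{y\sim q^m}r(p,y)$. The score has *margin $\gamma$ at scale $\varepsilon$* if
$$\bar r(p,q)\ge\bar r(q,q)+\gamma\qquad\text{whenever $p$ and $q$ are $\varepsilon$-far.}$$

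A BB loss with values in $[0,1]$ becomes a score when we average over the model sample, so the definition applies to it.

**Definition 3.2.** Let $\gamma_m(\mathcal F,\varepsilon)$ be the supremum of the $\gamma\in[0,1]$ such that, for some $n$, a BB proper loss $L:\mathcal X^n\times\mathcal X^m\to[0,1]$ has margin $\gamma$ at scale $\varepsilon$. For a class on an infinite domain, $\gamma_m(\mathcal F,\varepsilon)$ is the infimum of this quantity over the restrictions of $\mathcal F$ to finite subsets.

### 3.2 Proof of concept: $d+2$ observations

Model samples let us guess a discriminator up to a set of small model probability. The difficulty is that the target may put its mass on that small set. We detect this by counting labelings, and we keep the loss exactly proper by writing its expectation as a sum of squares.

**Theorem 1.** There is an absolute constant $C$ with the following property. If $\mathcal F$ has VC dimension at most $d$, where $d\ge1$, and $0<\varepsilon\le\frac12$, then there is a BB proper loss with values in $[0,1]$ and
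$$m=d+2,\qquad n\le\varepsilon^{-Cd},\qquad\text{margin }\varepsilon^{Cd^2}\text{ at scale }\varepsilon.$$

*Proof.* Put $\alpha=(\varepsilon/3)^{d+1}$, $N=\lceil8(d+1)/\alpha\rceil$ and $\delta=1/(2N)$. Take $n_1$ from Fact 1.

Draw $u\sim p^{n_1}$. Choose uniformly one of the labelings that $\mathcal F$ induces on $u$, and let $g\in\mathcal F$ be a fixed representative of it. Then draw $x\sim p^N$ and set
$$T=\{w\in\mathcal X^{d+1}:\text{some }f'\in\mathcal F\text{ agrees with $g$ at every $x_i$ and disagrees with $g$ at every $w_i$}\}.$$
This set is symmetric. For $z\in\mathcal X^d$, let $T_z=\{v:(z,v)\in T\}$. Define
$$\ell(p,q)=\mathbb E\big(p(g)-q(g)\big)^2+\sum_{j=0}^d\mathbb E\,\mathbb E_{z\sim q^j\times p^{d-j}}\big(p(T_z)-q(T_z)\big)^2 .$$
Then $\ell\ge0$ and $\ell(q,q)=0$. By (1), $\ell$ has an unbiased estimator with values in $[-(d+2),d+2]$ that uses $n_1+N+d+2$ model samples and $d+2$ target observations.

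We first show that $T$ is small under the model. Fix $g$ and draw $N+d+1$ points from $p$. By symmetry, every set of $d+1$ positions has the same probability of being exactly the set where some member of $\mathcal F$ disagrees with $g$. Fact 1 therefore gives
$$\mathbb E_x\,p^{d+1}(T)\le\frac{\sum_{i\le d}\binom{N+d+1}i}{\binom{N+d+1}{d+1}}\le\sum_{j\ge1}\Big(\frac{d+1}{N+1}\Big)^j\le\frac\alpha4 .$$

Now suppose $|p(f)-q(f)|\ge\varepsilon$ for some $f\in\mathcal F$. With probability at least $\rho=\frac12(n_1+1)^{-d}$ we have $p(f\triangle g)\le\delta$. Condition on such a $g$.

If $|p(g)-q(g)|\ge\varepsilon/3$, the first square is at least $\alpha^2$. Otherwise $q(f\triangle g)\ge\varepsilon/3$. With probability at least $\frac12$ the sample $x$ misses $f\triangle g$, and then $T\supseteq(f\triangle g)^{d+1}$. So $\mathbb E_x\,q^{d+1}(T)\ge\alpha/2$. Replacing $p$ by $q$ one coordinate at a time,
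$$\sum_{j=0}^d\mathbb E_x\,\mathbb E_{z\sim q^j\times p^{d-j}}\big[q(T_z)-p(T_z)\big]=\mathbb E_x\big[q^{d+1}(T)-p^{d+1}(T)\big]\ge\frac\alpha4 .$$
By Cauchy–Schwarz, the corresponding sum of expected squares is at least $\alpha^2/(16(d+1))$. Hence $\ell(p,q)\ge\rho\alpha^2/(16(d+1))$. Rescaling the estimator to $[0,1]$ gives the stated bounds. ∎

### 3.3 Minimum number of observations required

**Definition 3.3.** The *target complexity* $m(\mathcal F)$ of a class on a possibly infinite domain is the least $m\ge1$ such that $\gamma_m(\mathcal F,\varepsilon)>0$ for all $\varepsilon>0$. It is infinite if there is no such $m$.

**Theorem 2.** Let $d\ge1$ and $m=\max\{d,2\}$.

(a) For every $\varepsilon>0$ there is $\gamma(d,\varepsilon)>0$ with the following property. For every finite $\mathcal X$ and every class of VC dimension at most $d$ on it, there are $n$ and a strictly BB proper loss $L:\mathcal X^n\times\mathcal X^m\to[0,1]$ with margin $\gamma(d,\varepsilon)$ at scale $\varepsilon$.

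(b) Some class of VC dimension at most $d$ has target complexity exactly $m$.

We prove this in Section 4, after developing the tools that apply to all classes.

### 3.4 Characterization of achievable margins

When model samples are unrestricted, neither properness nor black-box access costs any target observations.

**Lemma 1.** If an $m$-observation score has margin $\gamma>0$ at scale $\varepsilon$, then for some $n$ a strictly BB proper loss $L:\mathcal X^n\times\mathcal X^m\to[0,1]$ has margin $\gamma/2$ at scale $2\varepsilon$.

The proof is in Appendix B. It remains to understand scores. The obstruction is a distribution that can be replaced many times by a random far-away distribution, while the law of $m$ observations barely changes.

**Definition 3.4.** An *$\varepsilon$-tree* is a finite rooted tree whose nodes are labeled by finitely supported distributions, with each child $\varepsilon$-far from its parent. Each internal node carries a probability distribution on its children. The *leak* at an internal node $p$ with random child $q$ is $\mathrm{TV}(\mathbb E\,q^m,\,p^m)$.

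For the random walk from the root to a leaf, let $\mathrm{dep}$ be the expected number of steps and $\mathrm{leak}_m$ the expected sum of leaks. Let $\beta_m(\mathcal F,\varepsilon)$ be the largest $\beta\in[0,1]$ such that every $\varepsilon$-tree satisfies
$$\beta\cdot\mathrm{dep}\le1+\mathrm{leak}_m .$$

**Theorem 3.** For every class $\mathcal F$, every $m\ge1$ and every $\varepsilon>0$,
$$\tfrac16\,\beta_m(\mathcal F,\varepsilon/2)\le\gamma_m(\mathcal F,\varepsilon)\le\beta_m(\mathcal F,\varepsilon).$$
The upper bound holds for all scores, proper or not. In particular, $m(\mathcal F)\le m$ if and only if $\beta_m(\mathcal F,\varepsilon)>0$ for all $\varepsilon>0$.

*Proof.* Each tree is supported on a finite set, so we may assume that $\mathcal X$ is finite.

Let $r$ have margin $\gamma$ at scale $\varepsilon$. At a node $p$ with leak $\delta$ and random child $q$,
$$\bar r(p,p)\ge\mathbb E\,\bar r(p,q)-\delta\ge\mathbb E\,\bar r(q,q)+\gamma-\delta .$$
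Summing along the walk and using $0\le r\le1$ gives $\gamma\cdot\mathrm{dep}\le1+\mathrm{leak}_m$.

For the lower bound, let $\beta=\beta_m(\mathcal F,\varepsilon/2)$, which we may assume is positive. Let $V(p)$ be the supremum of $\beta\cdot\mathrm{dep}-\mathrm{leak}_m$ over the $\varepsilon/2$-trees rooted at $p$, including the one-node tree. Then $0\le V\le1$.

Let $\mu$ be a finitely supported law on distributions that are $\varepsilon/2$-far from $p$. Attaching nearly optimal trees to these distributions shows that
$$V(p)\ge\beta-\mathrm{TV}(\mathbb E_\mu q^m,p^m)+\mathbb E_\mu V(q).$$
The total variation distance is the maximum of $\mathbb E_\mu q^m(\phi)-p^m(\phi)$ over the compact convex set of functions $\phi:\mathcal X^m\to[0,1]$. By the minimax theorem [10], a single $\phi_p$ satisfies
$$q^m(\phi_p)-p^m(\phi_p)+V(p)\ge V(q)+\beta$$
for every $q$ that is $\varepsilon/2$-far from $p$. If there is no such $q$, take $\phi_p=0$. The score
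$$r(p,y)=\tfrac13\big(1+\phi_p(y)-p^m(\phi_p)+V(p)\big)$$
then has margin $\beta/3$ at scale $\varepsilon/2$. Apply Lemma 1. ∎

## 4 The Threshold for VC Classes

### 4.1 Fewer than $d$ observations do not suffice

The hard class consists of sets of strings. Each discriminator checks that some prefix of the string is given by low-degree polynomials in its first symbol.

**Claim 1.** For every $d\ge2$ there is a class $\mathcal F_d$ of VC dimension at most $d$ such that, for all $m$ and all $0<\varepsilon\le\frac12$,
$$\beta_m(\mathcal F_d,\varepsilon)\le\binom md(2\varepsilon)^d .$$
In particular, $\gamma_m(\mathcal F_d,\varepsilon)=0$ for $m<d$.

*Proof.* Put $k=d-1$. For a prime $s>k$ and a length $N$, consider strings $(a,b_1,\dots,b_N)\in\mathbb F_s^{N+1}$. For $0\le t\le N$ and polynomials $P_1,\dots,P_t$ of degree less than $k$, let
$$f_{P_1,\dots,P_t}=\{(a,b):b_i=P_i(a)\text{ for all }i\le t\}.$$
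Let $\mathcal F_d$ consist of all these sets, on the disjoint union of the domains for all $s$ and $N$.

Suppose a set $S$ of $k+2$ points is shattered. Some member contains $S$, so $S$ lies in one of these domains. There are two cases.

- *Some $k$ points of $S$ have distinct first symbols.* Any two members containing these points have the same $P_i$ up to the smaller value of $t$, so they are nested. Such members cannot label the other two points both $(1,0)$ and $(0,1)$.
- *Fewer than $k$ first symbols occur.* Then $S$ contains two pairs $\{u,v\}$ and $\{u',v'\}$, each with a common first symbol, such that either the pairs are disjoint, or $u=u'$ and $v\ne v'$. Order the pairs so that $u',v'$ share at least as long a prefix as $u,v$. Then every member containing $u,v,u'$ also contains $v'$.

Both cases contradict shattering, so the VC dimension is at most $d$.

Now fix $s$, $N$ and a point $*$ outside the corresponding domain. Build a tree of depth $N$ whose node $(P_1,\dots,P_t)$ puts mass $1-2\varepsilon$ on $*$ and spreads mass $2\varepsilon$ uniformly over $f_{P_1,\dots,P_t}$. A child is chosen by drawing $P_{t+1}$ uniformly. The child's set has mass $2\varepsilon$ under the child and $2\varepsilon/s$ under the parent, so this is an $\varepsilon$-tree.

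Given $m$ draws, reveal which of them differ from $*$, together with their first symbols. This information has the same law under the parent and under every child. Suppose that at most $k$ draws differ from $*$ and that their first symbols are distinct. Then the values of $P_{t+1}$ at those symbols are independent and uniform, so the conditional laws under the parent and under a random child agree.

Each leak is therefore at most $\binom md(2\varepsilon)^d+m^2/s$, and
$$\beta_m(\mathcal F_d,\varepsilon)\le\frac1N+\binom md(2\varepsilon)^d+\frac{m^2}s .$$
Let $N,s\to\infty$. The last statement follows from Theorem 3. ∎

For $d=1$, take the initial segments of $\mathbb N$. Start from the uniform distribution on $\{1,\dots,2^N\}$ and repeatedly pass to the left or right half, each with probability $\frac12$. This is a $\frac12$-tree of depth $N$ with $\mathrm{leak}_1=0$, so one observation does not suffice. Thus Theorem 2(b) will follow from part (a).

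### 4.2 Exactly $d$ observations suffice

Lines in a large finite plane have VC dimension two, and they illustrate the construction. Two points from a random line look like two points from the plane, so we cannot catch a model that outputs the whole plane. We can, however, reward the correct model for naming the line.

In general, the model will name a short list of discriminators and be rewarded when an observation falls where they disagree. Within that region, the list supplies a discriminator taking either value. This extra labeling makes hidden sets detectable from $d$ observations, as the next lemma shows.

**Lemma 2.** For $d\ge2$ and $\eta>0$ there is $\delta(d,\eta)>0$ with the following property. Let $p\in\Delta_{\mathcal X}$. Let $\mathcal G$ be a family of subsets of $V\subseteq\mathcal X$ that has VC dimension at most $d$ and contains $V$ itself. Then there is $R\subseteq\mathcal X^d$ with $p^d(R)\le\eta$ such that
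$$q^d(R)\ge\frac{q(B)^d}{d+1}$$
for all $q\in\Delta_{\mathcal X}$ and all $B\in\mathcal G$ with $p(B)\le\delta(d,\eta)$.

*Proof.* A *face* of $w=(w_0,\dots,w_d)$ is a $d$-tuple obtained by deleting one coordinate. We call $w$ a *simplex* of $E\subseteq\mathcal X^d$ if all its faces lie in $E$. Take $\tau=\tau(d,\eta)$ from the removal lemma (Lemma A.1), and put $\delta=\tau/((d+1)2^d)$.

Call $B\in\mathcal G$ *light* if $p(B)\le\delta$, and let $E$ be the union of $B^d$ over the light sets $B$. For every set $Z$ contained in a light set, including $Z=\emptyset$, fix one light set $B(Z)\supseteq Z$.

Call $w$ *degenerate* if there are $I\subsetneq\{0,\dots,d\}$ and $j\notin I$ such that $B(\{w_i:i\in I\})$ is defined and contains $w_j$. There are $(d+1)2^d$ pairs $(I,j)$. Under $p^{d+1}$, each has probability at most $\delta$ by independence. So the degenerate tuples have mass at most $\tau$.

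Every simplex $w$ of $E$ is degenerate. Indeed, $B(\{w_i:i\in I\})$ is defined for every proper subset $I$. If $w$ were not degenerate, this set would contain $w_j$ exactly when $j\in I$. The coordinates would then be distinct, and every proper subset of them would be cut out by a member of $\mathcal G$. The member $V$ contains all of them. So $\mathcal G$ would shatter $d+1$ points.

Lemma A.1 now gives a set $R$ with $p^d(R)\le\eta$ that contains a face of every simplex of $E$. Let $B$ be light with $q(B)>0$, and draw $d+1$ independent points from $q$ conditioned on $B$. They form a simplex, so one of their $d+1$ identically distributed faces lies in $R$. Hence $q^d(R\cap B^d)/q(B)^d\ge1/(d+1)$. ∎

The value $\delta(d,\eta)$ is extremely small, and $\eta$ must shrink with the number of times we apply the lemma. To avoid a circular choice of constants, we need an approximation of $\mathcal F$ whose error is an arbitrarily small function of its own size. The next lemma provides one. It is a finite form of a theorem of Adams and Nobel [1], and is proved in Appendix A.

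**Lemma 3.** For every $d$, every $\lambda>0$ and every function $\psi:\{1,2,\dots\}\to(0,\infty)$, there is $M_0$ with the following property. Let $\mathcal F$ have VC dimension at most $d$ and let $p\in\Delta_{\mathcal X}$. Then $\mathcal X$ has a partition into $M\le M_0$ cells, some possibly empty, such that for every $f\in\mathcal F$ the cells $C$ with
$$\min\{p(C\cap f),\,p(C\setminus f)\}>\psi(M) \tag{2}$$
have total $p$-mass at most $\lambda$.

*Proof of Theorem 2(a).* We may assume $d\ge2$ and $\varepsilon\le1$. By Lemma 1, it is enough to build a $d$-observation score whose margin at scale $\varepsilon$ is positive and depends only on $d$ and $\varepsilon$. Put $\lambda=\varepsilon/10$, $K=1+1/\lambda$, and
$$\kappa(M)=\min\Big\{\frac{\lambda^2}{M+1},\ \frac1{d+1}\Big(\frac\lambda{KM}\Big)^d\Big\},\qquad
\psi(M)=\min\Big\{\frac\lambda M,\ \delta\Big(d,\frac{\kappa(M)}{4KM}\Big)\Big\}.$$
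Take $M_0$ from Lemma 3. We attach three objects to each model $p$.

*A list.* For nonempty $\Lambda\subseteq\mathcal F$, let $\mathrm{dis}(\Lambda)$ be the set of points at which the members of $\Lambda$ do not all agree. Define
$$\mathrm{cost}_q(\Lambda)=\lambda|\Lambda|+q\big(\mathcal X\setminus\mathrm{dis}(\Lambda)\big).$$
Let $\Lambda_p$ minimize $\mathrm{cost}_p$. Comparison with a singleton gives $|\Lambda_p|\le K$. Write $U=\mathrm{dis}(\Lambda_p)$ and fix $h_0\in\Lambda_p$.

*A partition.* Apply Lemma 3 to $p$, obtaining $M\le M_0$ cells. Let $\mathcal Q$ consist of the set $h_0\setminus U$ and the sets $C\cap U$ for all cells $C$. These are at most $M+1$ disjoint sets.

*A set of rare tuples.* For each cell $C$, each $h\in\Lambda_p$ and each $c\in\{0,1\}$, put
$$V=C\cap\{h=c\},\qquad\mathcal G=\{V\cap\{f=c\}:f\in\mathcal F\}.$$
The family $\mathcal G$ has VC dimension at most $d$, and the choice $f=h$ shows that $V\in\mathcal G$. Apply Lemma 2 with $\eta=\kappa(M)/(4KM)$. Let $R$ be the union of the resulting sets. There are at most $2KM$ of them, so $p^d(R)\le\kappa(M)/2$.

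For $y\in\mathcal X^d$, define
$$r(p,y)=\lambda|\Lambda_p|+\mathbf 1\{y_1\notin U\}+\sum_{Q\in\mathcal Q}\big(Q(y_1)-p(Q)\big)\big(Q(y_2)-p(Q)\big)+R(y)-p^d(R).$$
The sum is an inner product of two vectors of squared length at most $2$, so $-3\le r\le6$. Since $\bar r(q,q)=\mathrm{cost}_q(\Lambda_q)$,
$$\bar r(p,q)-\bar r(q,q)\ \ge\ \underbrace{\mathrm{cost}_q(\Lambda_p)-\mathrm{cost}_q(\Lambda_q)}_{a_1}+\underbrace{\sum_{Q\in\mathcal Q}\big(q(Q)-p(Q)\big)^2}_{a_2}+\underbrace{q^d(R)}_{a_3}-\frac{\kappa(M)}2. \tag{3}$$
Each $a_i$ is nonnegative. We show that if all three are at most $\kappa(M)$, then $d_{\mathcal F}(p,q)<\varepsilon$. Fix $f\in\mathcal F$.

First, let $A=(f\triangle h_0)\setminus U$. Adding $f$ to $\Lambda_p$ enlarges the disagreement region by exactly $A$, at a price of at most $\lambda$. Optimality of $\Lambda_p$ gives $p(A)\le\lambda$. Optimality of $\Lambda_q$ gives $q(A)\le\lambda+a_1\le2\lambda$.

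Second, Cauchy–Schwarz and $a_2\le\lambda^2/(M+1)$ show that $p$ and $q$ differ by at most $\lambda$ on any union of members of $\mathcal Q$. Let $Z$ be the union of $C\cap U$ over the cells satisfying (2). Then $p(Z)\le\lambda$, and so $q(Z)\le2\lambda$.

Third, each remaining cell $C$ has a value $c_C\in\{0,1\}$ with $p(C\cap\{f=c_C\})\le\psi(M)$. Let $W$ be the union of the sets $C\cap U\cap\{f=c_C\}$ over these cells. Then $p(W)\le M\psi(M)\le\lambda$. At every point of $U$, the members of $\Lambda_p$ take both values. So $W$ is covered by the at most $KM$ sets
$$B=C\cap\{h=c_C\}\cap\{f=c_C\},\qquad h\in\Lambda_p .$$
Each such $B$ lies in one of the families $\mathcal G$ and has $p(B)\le\psi(M)$. Lemma 2 gives $q(B)^d/(d+1)\le a_3\le\kappa(M)$, so $q(B)\le\lambda/(KM)$. Hence $q(W)\le\lambda$.

Let $g$ be the union of $h_0\setminus U$ and the sets $C\cap U$ over the remaining cells with $c_C=0$. It is a union of members of $\mathcal Q$, and $f\triangle g\subseteq A\cup Z\cup W$. Therefore
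$$|p(f)-q(f)|\le|p(g)-q(g)|+p(f\triangle g)+q(f\triangle g)\le\lambda+3\lambda+5\lambda<\varepsilon .$$

Consequently, if $p$ and $q$ are $\varepsilon$-far, some $a_i$ exceeds $\kappa(M)$, and the right side of (3) is at least $\kappa(M)/2\ge\kappa(M_0)/2$. The score $(r+3)/9$ thus has margin $\kappa(M_0)/18$ at scale $\varepsilon$. ∎

### 4.3 Consequences and connections to testing

**Corollary 1.** A class has finite target complexity if and only if it has finite VC dimension. Every positive integer is the target complexity of some class.

*Proof.* If the VC dimension is infinite, every tree from Claim 1, for every $d$, can be copied onto a shattered set. So no finite $m$ suffices. For a class $\{f\}$, the Brier score of the binary outcome $f(y)$ shows that the target complexity is one. Theorem 2 gives the rest. ∎

One loss can also serve all scales at once.

**Corollary 2.** For $d\ge2$ there is a function $\omega_d:(0,1]\to(0,1]$ with the following property. For every class of VC dimension at most $d$ on a finite domain, some BB proper loss with values in $[0,1]$ and $m=d$ has regret at least $\omega_d(t)$ whenever $d_{\mathcal F}(p,q)=t>0$.

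*Proof.* Give weight $2^{-j-1}$ to the loss of Theorem 2 for scale $2^{-j}$, where $1\le j\le\lceil\log_2|\mathcal X|\rceil$. This handles $t\ge1/|\mathcal X|$. Give weight $\frac12$ to the Brier loss
$$\tfrac12\big(1+\mathbf 1\{x=x'\}-\mathbf 1\{x=y\}-\mathbf 1\{x'=y\}\big)\in[0,1].$$
Its regret is $\frac12\|p-q\|_2^2\ge t^2/(2|\mathcal X|)$, which exceeds $t^3/2$ when $t<1/|\mathcal X|$. ∎

The number $d$ is specific to scoring, and to the target side.

**Claim 2.** For every $d\ge1$ and every prime $s>d$, there is a class of VC dimension at most $d$ on $\mathbb F_s^2$ with the following properties.

1. For the uniform model $p$, no test on $d$ target observations distinguishes $q=p$ from every $\frac12$-far $q$ with advantage greater than $d^2/s$.
2. No BB loss with values in $[0,1]$ and $n\le d$ has margin greater than $d^2/s$ at scale $\frac12$, whatever $m$ is.

*Proof.* Take the graphs of the polynomials of degree less than $d$. A graph is determined by any $d$ of its points, so no $d+1$ points are shattered. Let $u$ be uniform on $\mathbb F_s^2$, and let $v$ be uniform on a random graph. Then $u$ and $v$ are $\frac12$-far, and $\mathrm{TV}(\mathbb E\,v^d,u^d)\le d^2/s$ as in Claim 1. Take $(p,q)=(u,v)$ for the first statement and $(p,q)=(v,u)$ for the second. ∎

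The polynomial $\ell$ in Theorem 1 is nonnegative and vanishes on the diagonal, so its arguments can be exchanged. When target observations are unrestricted, the worst-case number of *model* samples is therefore $d+1$ or $d+2$.

## 5 Neural Discriminators

The classes of Claim 1 rely on arithmetic over large finite fields. Discriminators defined over the reals behave differently.

Call a class $\{f_\theta:\theta\in\mathbb R^P\}$ of subsets of $\mathbb R^D$ *definable* if $\{(\theta,x):x\in f_\theta\}$ is definable in an o-minimal expansion of the real field. By Wilkie's theorem [29], this covers every class computed by a fixed finite sequence of arithmetic operations, roots, exponentials, logarithms and comparisons. Examples include thresholded networks of fixed architecture with ReLU, sigmoid, softmax or attention layers, and with arbitrary real weights.

**Fact 2** ([8, Theorem 21], which applies because o-minimal structures are distal [26]). For every definable class there are $k\ge1$ and a definable family of sets $\Theta(z)\subseteq\mathbb R^P$, indexed by $z\in(\mathbb R^D)^k$, with the following property. For every $\theta$ and every finite $S\subseteq\mathbb R^D$ with $|S|\ge2$, there is $z\in S^k$ such that $\theta\in\Theta(z)$ and all $f_{\theta'}$ with $\theta'\in\Theta(z)$ agree on $S$.

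**Theorem 4.** For every definable class $\mathcal F$ there are $k$, $c>0$ and a Borel loss $L$ with values in $[0,1]$, $n=k+2$ and $m=2$, such that
$$\bar L(p,q)-\bar L(q,q)\ge c\,d_{\mathcal F}(p,q)^{k+3}$$
for all Borel probability measures $p,q$ on $\mathbb R^D$.

*Proof.* Let $I(z)$ and $O(z)$ be the intersection and the union of the sets $f_\theta$ over $\theta\in\Theta(z)$. They are definable jointly in $z$, and hence Borel. Fix distinct points $a,a'\in\mathbb R^D$. For $x\in(\mathbb R^D)^k$, let $Z(x)$ be the list of the $(k+2)^k$ tuples of length $k$ with entries from $x_1,\dots,x_k,a,a'$. Define
$$\ell(p,q)=\mathbb E_{x\sim p^k}\sum_{z\in Z(x)}\Big[\big(p(I(z))-q(I(z))\big)^2+\big(p(O(z))-q(O(z))\big)^2\Big].$$
This is nonnegative and vanishes when $p=q$. By (1), it has a bounded unbiased estimator with $n=k+2$ and $m=2$.

Let $f\in\mathcal F$ and $\varepsilon=|p(f)-q(f)|>0$. Call $x$ *good* if some $z\in Z(x)$ satisfies
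$$I(z)\subseteq f\subseteq O(z)\qquad\text{and}\qquad p\big(O(z)\setminus I(z)\big)\le\varepsilon/2 .$$
For such a $z$, either $q(O(z))-p(O(z))\ge\varepsilon/2$ or $p(I(z))-q(I(z))\ge\varepsilon/2$. Hence $\ell(p,q)\ge\frac{\varepsilon^2}4\Pr[x\text{ is good}]$.

Draw $N\ge k$ points from $p$, and apply Fact 2 to these points together with $a,a'$. For some $k$ of the $N$ positions, forming a tuple $x$, there is $z\in Z(x)$ such that $I(z)\subseteq f\subseteq O(z)$ and $O(z)\setminus I(z)$ misses the other $N-k$ points. A union bound over the positions and over $z$ gives
$$1\le N^k\Big(\Pr[x\text{ is good}]+(k+2)^k(1-\varepsilon/2)^{N-k}\Big).$$
Take $N=\lceil\frac{C_k}\varepsilon\log\frac2\varepsilon\rceil$, with $C_k$ large enough that the second term contributes at most $\frac12$. Then $\ell(p,q)\ge\varepsilon^2/(8N^k)\ge c_k\varepsilon^{k+3}$. Take the supremum over $f$ and rescale the estimator. ∎

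**Corollary 3.** A definable class has target complexity at most two. It has target complexity exactly two if it cuts out all initial segments of arbitrarily long sequences of distinct points, as halfspaces do.

The lower bound is the halving tree of Section 4.1. Theorem 4 also applies to definable discriminators $\varphi_\theta$ with values in $[0,1]$. Indeed, $|\mathbb E_p\varphi_\theta-\mathbb E_q\varphi_\theta|$ is at most $d_{\mathcal F}(p,q)$ for the definable class of sets $\{\varphi_\theta>t\}$.

## 6 Discussion

**Model samples.** In Theorem 2(a), the margin is independent of the domain, but the number $n$ of model samples is not. If $n$ must also be independent of the domain, we have not determined the exact threshold. For $d\ge2$, Claim 1 and Theorem 1 place it between $d$ and $d+2$.

**Size of the margin.** The proof of Theorem 2(a) uses compactness and hypergraph removal, and gives no useful numerical bound. With two more observations, the worst-case margin is between $\varepsilon^{O(d^2)}$ and $\binom{d+2}2(2\varepsilon)^d$. These results concern the number of observations per context. They do not reduce the total amount of data, since a small margin has to be offset by many contexts.

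**Future work.** We do not know whether exactly $d$ observations allow a margin polynomial in $\varepsilon$. We have also made no attempt at computational efficiency. The loss of Theorem 4 has a simple form: build sets from model samples, then compare the model and the target on those sets using two fresh draws from each. It would be useful to find efficiently computable choices of these sets with comparable guarantees.

## Broader Impacts

This work is theoretical. It may help benchmark designers reason about how many reference outputs to collect for each prompt. Its guarantees cover only the errors visible to the chosen discriminators, so a low loss should not be read as evidence that a model is correct in other respects.

# Appendix

## A Results from Combinatorics and Measure Theory

### A.1 Hypergraph removal

Faces and simplices are defined in the proof of Lemma 2. The following is the partite removal lemma with all parts equal.

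**Fact A.1** ([14, 22, 24, 28]). For $d\ge2$ and $\eta'>0$ there is $\tau'>0$ with the following property. If $Y$ is a finite nonempty set and $E\subseteq Y^d$ has at most $\tau'|Y|^{d+1}$ simplices, then some $R'\subseteq Y^d$ with $|R'|\le\eta'|Y|^d$ contains a face of every simplex.

**Lemma A.1.** For $d\ge2$ and $\eta>0$ there is $\tau(d,\eta)>0$ with the following property. If $p\in\Delta_{\mathcal X}$ and the simplices of $E\subseteq\mathcal X^d$ have $p^{d+1}$-mass at most $\tau$, then some $R\subseteq\mathcal X^d$ with $p^d(R)\le\eta$ contains a face of every simplex.

*Proof.* Take $\tau'$ for $\eta'=\eta/(2(d+1))$, and let $\tau=\tau'/2$. Choose a finite set $Y$ and a surjection $Y\to\mathcal X$ such that the image $\tilde p$ of the uniform distribution satisfies
$$\mathrm{TV}(\tilde p^{d+1},p^{d+1})\le\min\{\tau,\eta/2\}.$$
The preimage of $E$ has simplex density at most $\tau'$, so Fact A.1 gives a set $R'\subseteq Y^d$.

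Let $R$ consist of the $z\in\mathcal X^d$ for which at least a $1/(d+1)$ fraction of the preimages of $z$ lie in $R'$. Markov's inequality gives $\tilde p^d(R)\le\eta/2$, so $p^d(R)\le\eta$.

If $w$ is a simplex of $E$, lift its coordinates independently and uniformly to $Y$. The lift always has a face in $R'$. So some particular face lies in $R'$ with probability at least $1/(d+1)$, and the corresponding face of $w$ lies in $R$. ∎

### A.2 Approximation by partitions

In a probability space $(\Omega,\mu)$, say that $f$ *splits* $C$ if both $\mu(C\cap f)$ and $\mu(C\setminus f)$ are positive.

**Fact A.2** ([1]). For every family of measurable sets with finite VC dimension and every $\lambda>0$, there is a finite measurable partition in which each member of the family splits cells of total measure less than $\lambda$.

We include a short proof by weak compactness, in the manner of van Handel [17].

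*Proof.* Suppose that for every finite partition $\pi$, some member $f_\pi$ splits cells whose union $S_\pi$ has measure at least $\lambda$. Order the partitions by refinement. The net of indicators of $S_\pi$ has a weak cluster point $u$ in $L^2(\mu)$, with $\int u\,d\mu\ge\lambda$.

Let $A_1,\dots,A_j$ be disjoint subsets of $\{u>0\}$ of positive measure. Then some $\pi$, in which each $A_i$ is a union of cells, has $\mu(S_\pi\cap A_i)>0$ for all $i$. So $f_\pi$ splits every $A_i$.

Starting from $\{u>0\}$ and iterating, we obtain arbitrarily many members of the family all of whose Boolean atoms are nonempty. Any $2^t$ such members shatter a set of $t$ points. This contradicts finite VC dimension. ∎

*Proof of Lemma 3.* Suppose that for each $i$ there is a counterexample $(\mathcal X_i,\mathcal F_i,p_i)$ to the choice $M_0=i$. Form the ultraproduct of the $\mathcal X_i$ along a nonprincipal ultrafilter. Its Loeb measure $\mu$ is a probability measure that gives each internal set $[A_i]$ the mass $\lim p_i(A_i)$, and every measurable set differs from an internal set by a null set [21].

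The sets $[f_i]$ with $f_i\in\mathcal F_i$ form a family of VC dimension at most $d$. Indeed, if they shattered $d+1$ points, so would $\mathcal F_i$ for almost all $i$. Take a partition from Fact A.2, say with $M$ cells. After changes on null sets, its cells are $[C_i^1],\dots,[C_i^M]$, where $C_i^1,\dots,C_i^M$ partition $\mathcal X_i$.

For each $i\ge M$, this partition of $\mathcal X_i$ fails the conclusion of the lemma. So there are $f_i\in\mathcal F_i$ and $J_i\subseteq\{1,\dots,M\}$ such that the cells indexed by $J_i$ satisfy (2) and have total mass greater than $\lambda$. For almost all $i$, the set $J_i$ equals one fixed set $J$. Since $\psi(M)>0$, the set $[f_i]$ splits every cell indexed by $J$. These cells have total measure at least $\lambda$, a contradiction. ∎

## B Omitted Proofs

*Proof of Lemma 1.* We may assume that $r$ is symmetric in the observations. Fix a small $\eta>0$.

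*Step 1: a smooth proper score.* Let $H_0(q)=\inf_a\bar r(a,q)$, over $a\in\Delta_{\mathcal X}$. If $p$ and $q$ are $2\varepsilon$-far, every $a$ is $\varepsilon$-far from one of them. Hence
$$\bar r(a,p)+\bar r(a,q)\ge H_0(p)+H_0(q)+\gamma\qquad\text{for all }a. \tag{4}$$

Choose a finite set $\mathcal A\subseteq\Delta_{\mathcal X}$ such that every function $r(a,\cdot)$ is uniformly within $\eta$ of $r(a',\cdot)$ for some $a'\in\mathcal A$. Choose $\sigma>0$ with $\sigma\log|\mathcal A|\le\eta$. For a distribution $\pi$ on $\mathcal A$, let $\mathrm{KL}(\pi)$ be its relative entropy with respect to the uniform distribution. Put
$$H(q)=\min_\pi\Big\{\sum_a\pi(a)\,\bar r(a,q)+\sigma\,\mathrm{KL}(\pi)\Big\}.$$
Then $H_0\le H\le H_0+2\eta$. The minimizer is $\pi_q(a)\propto\exp(-\bar r(a,q)/\sigma)$. Define
$$s(p,y)=\sum_a\pi_p(a)\,r(a,y)+\sigma\,\mathrm{KL}(\pi_p)\in[0,1+\eta].$$
By construction, $\bar s(p,q)\ge H(q)=\bar s(q,q)$. For $2\varepsilon$-far $p$ and $q$, averaging (4) over $\pi_p$ gives
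$$H(p)+\bar s(p,q)\ge H(p)+H(q)+\gamma-4\eta .$$
So $s$ has regret at least $\gamma-4\eta$ on such pairs.

*Step 2: a polynomial that is still proper.* Use $|\mathcal X|-1$ affine coordinates on the simplex. The functions $H$ and $\bar s$ extend smoothly to the whole coordinate space, and $\bar s$ is a polynomial of degree at most $m$ in $q$. Since $\nabla H(p)=\sum_a\pi_p(a)\nabla_q\bar r(a,q)|_{q=p}$, expanding around $q=p$ gives
$$\bar s(p,q)=H(p)+\nabla H(p)\cdot(q-p)+\sum_{2\le|\alpha|\le m}c_\alpha(p)(q-p)^\alpha$$
with smooth coefficients $c_\alpha$.

Choose a polynomial $\tilde H$ within $\rho$ of $H$ in the $C^2$ norm on the simplex, and polynomials $\tilde c_\alpha$ uniformly within $\rho$ of $c_\alpha$. Set
$$\ell(p,q)=\tilde H(p)+\nabla\tilde H(p)\cdot(q-p)+\sum_{2\le|\alpha|\le m}\tilde c_\alpha(p)(q-p)^\alpha+\eta\,\mathbb E_{y\sim q}\|p-e_y\|_2^2,$$
where $e_y$ is the point mass at $y$. This is a polynomial of degree at most $m$ in $q$. Taylor's theorem applied to $\tilde H-H$ gives
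$$\ell(p,q)-\ell(q,q)=\bar s(p,q)-H(q)+\big(\eta+O(\rho)\big)\|p-q\|_2^2,$$
where the implied constant depends only on $|\mathcal X|$ and $m$. For small $\rho$, the regret of $\ell$ is positive whenever $p\ne q$, and is at least that of $s$.

*Step 3: a bounded estimator.* Expectation under $q^m$ is a linear bijection from the symmetric functions on $\mathcal X^m$ to the polynomials of degree at most $m$ on the simplex. Both spaces are finite-dimensional. Applying the inverse gives $\ell(p,q)=\mathbb E_{y\sim q^m}\tilde s(p,y)$, where $\tilde s(\cdot,y)$ is a polynomial and
$$\tilde s(p,y)=s(p,y)+\frac\eta m\sum_{i=1}^m\|p-e_{y_i}\|_2^2+O(\rho).$$
For small $\rho$, its values lie in $[-\eta,1+4\eta]$.

As in [12], replace each monomial $\prod_xp_x^{j_x}$ in $\tilde s$ by its unbiased estimator $\prod_x(h_x)_{j_x}/(n)_{|j|}$. Here $h$ is the histogram of $n$ model samples and $(t)_j$ is the falling factorial. Uniformly in $h$, this estimator differs from $\prod_x(h_x/n)^{j_x}$ by $O(1/n)$. For large $n$, we thus obtain a BB loss with expectation $\ell$ and values in $[-2\eta,1+5\eta]$.

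After rescaling to $[0,1]$, this loss is strictly BB proper and has margin $(\gamma-4\eta)/(1+7\eta)$ at scale $2\varepsilon$. This is at least $\gamma/2$ when $\eta$ is small enough. ∎
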